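\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\widehat w}
\allowdisplaybreaks

\title{SGD versus Regularized ERM:\\ The Role of Dimension, Moments and Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the population loss is convex and the gradients have bounded variance, Stochastic Gradient Descent (SGD) learns from $n$ samples at rate $1/\sqrt n$ in any dimension $d$. Kale, Sekhari and Sridharan (2021) proved that for $d>2^n$, Regularized Empirical Risk Minimization (RERM) has constant excess risk on some such problem, whatever the regularizer. We determine the worst-case excess risk of the best regularizer for all $n$ and $d$, up to constant factors.
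\begin{enumerate}
\item The best regularizer has rate $1/\sqrt n$ for $d\le2$ and $(n\log n)^{-1/d}$ for $d\ge3$. Its sample complexity is therefore exponential in the dimension.
\item If the regularization parameter is tuned in hindsight, the rate is $1/\sqrt n$ for $d\le4$ and $n^{-1/(d-2)}$ for $d\ge5$. Hence every regularizer, however tuned, fails already in dimension $\log n$, and this order is optimal.
\item We find both rates under a bound on the $p$-th moment of the gradient noise, for every $p\in[2,\infty]$. For Lipschitz losses they are $\min\{1,\sqrt{d/n}\}$.
\end{enumerate}
We also raise the lower bound of the same authors for Gradient Descent with arbitrary step size and horizon, from $\widetilde\Omega(n^{-5/12})$ in exponential dimension to $\Omega(1)$ in dimension two.
\end{abstract}

\section{Introduction}

We study the minimization of a population loss
\[
F(w)=\E_{z\sim\mathcal D}[f(w;z)],\qquad w\in\R^d,
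\]
from an i.i.d.\ sample $S=(z_1,\dots,z_n)$. We write $F_S(w)=\frac1n\sum_i f(w;z_i)$ for the empirical loss and $\Delta(w)=F(w)-\min F$ for the excess risk.

\paragraph{Stochastic Convex Optimization (SCO).} As in \citet{kss}, an SCO problem is one in which $F$ is convex. The individual losses may be non-convex. Convexity of $F$, a Lipschitz bound on $F$, and a bound on the gradient variance at each point are what the classical analysis of SGD uses.

\paragraph{Regularization and Dimension.} The theory of implicit regularization proposes that SGD generalizes because it approximately minimizes $F_S+R$ for some regularizer $R$. \citet[Theorem~2 and Corollary~1]{kss} refuted this for SCO: for each $R$ they gave a problem on which SGD learns and RERM has constant excess risk. Their proof takes $d>2^n$, and they remark that a modification should work for $d=\Theta(n)$. This leaves open whether the failure is a consequence of over-parameterization, and how well the best regularizer does when $d\ll n$. We show that \emph{under the same assumptions, every regularizer is polynomially worse than SGD from dimension three on, and fails completely in dimension $\log n$}.

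\paragraph{Gradient Descent.} \citet[Theorem~3]{kss} also gave a problem, again of exponential dimension, on which Gradient Descent (GD) on $F_S$ has excess risk $\widetilde\Omega(n^{-5/12})$ for every step size and horizon. We show that \emph{GD need not learn at all, even in the plane}.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{The rate of the best regularizer.} Theorem~\ref{thm:fixed} gives matching bounds for every sample size, dimension and moment order $p\in[2,\infty]$. The lower bound allows constraints, random regularizers, arbitrary tie-breaking and approximate minimization.
\item \textbf{The value of tuning.} Theorem~\ref{thm:tuned} does the same when the regularization parameter is chosen in hindsight. Tuning replaces $d$ by $d-p$ in the exponent.
\item \textbf{GD in the plane.} Theorem~\ref{thm:gd} gives a two-dimensional problem on which GD has constant excess risk for all step sizes, with or without momentum or averaging.
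\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Bounded variance ($p=2$) & Lipschitz losses ($p=\infty$)\\
\midrule
SGD & $O(n^{-1/2})$ & $O(n^{-1/2})$\\
Any RERM \citep{kss} & $\Omega(1)$ if $d\gtrsim 2^n$ & $\Omega(1)$ if $d\gtrsim 2^n$\\
Best RERM (Theorem~\ref{thm:fixed}) & $\Theta((n\log n)^{-1/d})$, $d\ge3$ & $\Theta(\min\{1,\sqrt{d/n}\})$\\
Best tuned RERM (Theorem~\ref{thm:tuned}) & $\Theta(n^{-1/(d-2)})$, $d\ge5$ & $\Theta(\min\{1,\sqrt{d/n}\})$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected excess risk. In the omitted low dimensions the rate is $\Theta(n^{-1/2})$.}
\end{table}

\subsection{Preliminaries}

Let $\B$ be the closed Euclidean unit ball. For $p\in[2,\infty]$, let $\cP_{p,d}$ be the class of problems $(f,\mathcal D)$ on $\R^d$ that satisfy
\begin{align*}
\textbf{Assumption I: }& F\text{ is convex};\\
\textbf{Assumption II}_p\textbf{: }& F\text{ is $1$-Lipschitz, has a minimizer }w^*\in\B,\text{ and}\\
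&\big(\E_z\|\nabla f(w;z)-\nabla F(w)\|^p\big)^{1/p}\le1\text{ for every }w.
\end{align*}
The class $\cP_{2,d}$ is that of \citet{kss}, with their constants $L,B,\sigma$ equal to one and initial point $0$. For $p=\infty$ the noise has norm at most one almost surely. We use the usual conventions for non-smooth losses: $\nabla f$ is jointly measurable, its line integral over a segment is the increment of $f$, and its mean $\nabla F$ is a subgradient of $F$. Quantities whose expectation we take are assumed measurable.

\paragraph{Regularized ERM.} A \emph{regularizer} is any function $R:\R^d\to\R\cup\{\infty\}$ that is finite somewhere. Infinite values encode a constraint set, and $0\cdot\infty=\infty$. A regularizer may depend on $n,d,p$, and it may be random if it is independent of $S$. RERM outputs a minimizer of $F_S+R$. We state lower bounds for
\begin{equation}\label{eq:gamma}
\Gamma(R)=\inf_w\Big\{\Delta(w)+\big[F_S(w)+R(w)-\inf(F_S+R)\big]\Big\},
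\end{equation}
with $\Gamma(R)=\infty$ when $F_S+R$ is unbounded below. The bracket is the \emph{gap} of $w$. Every minimizer of $F_S+R$ has excess risk at least $\Gamma(R)$, and every $\tau$-approximate minimizer has excess risk at least $\Gamma(R)-\tau$.

\paragraph{SGD.} Starting at $w_1=0$, SGD sets $w_{t+1}=w_t-\eta g_t$ with $g_t=\nabla f(w_t;z_t)$. We use its guarantee in the following form.

\begin{theorem}[\citealp{ny}]\label{thm:sgd}
Let $F$ be convex with a minimizer in $\B$. Suppose that, given the past, $g_t$ has mean $\nabla F(w_t)$ and second moment at most $2$. With $\eta=1/\sqrt T$, and with or without projection onto $\B$, we have $\E\Delta(\frac1T\sum_{t\le T}w_t)\le 3/(2\sqrt T)$.
\end{theorem}

So SGD has excess risk at most $3/(2\sqrt n)$ on every problem in this paper.

\section{Related Work}

The closest work is that of \citet{kss}, and we use two of its ideas. One is to place the optimum where the regularizer is large, so that a spurious point beats it in both empirical loss and penalty. Our Lemma~\ref{lem:compare} is that argument. The other comes from their GD lower bound: a steep perturbation at a random location is compatible with a pointwise variance bound. Their RERM example has Lipschitz losses, while our low-dimensional examples have steep ones. The case $p=\infty$ of our theorems shows that this difference is unavoidable. It also proves their remark on $d=\Theta(n)$, using a packing in the manner of \citet{feldman}. Earlier, \citet{dauber} showed that broad families of regularizers do not describe the output of SGD, including in a planar example with a convex population loss. That is a different question from whether RERM learns.

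When every individual loss is convex, ERM without regularization can fail \citep{ssss,feldman}, and all empirical minimizers can fail in linear dimension \citep{burla}. In that setting, however, a quadratic regularizer attains the rate of SGD \citep{ssss}, even under a variance bound alone \citep{liutong}. At the other extreme, for Lipschitz losses with no convexity at all, both ERM and the best algorithm need $\Theta(d/\eps^2)$ samples \citep{cheng}. Our upper bound for $p=\infty$ is this classical uniform convergence bound. The corresponding lower bound here holds on problems that SGD solves with $O(1/\eps^2)$ samples. In regression, \citet{hanwellner} found a related competition between a Gaussian term and a moment term in the rate of least squares.

For GD on convex individual losses, lower bounds on the number of iterations were proved by \citet{akl} and extended to general full-batch methods by \citet{ackl}. For dimension-dependent bounds see \citet{livni} and \citet{burla}. These results cannot give failure for every tuning, because suitably tuned GD has rate $1/\sqrt n$ on convex Lipschitz losses \citep{bassily}.

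\section{Regularized ERM vs SGD in Every Dimension}\label{sec:rerm}

Define
\[
\Psi_p(n,d)=\min\Big\{1,\ \sqrt{\tfrac dn}+\big(n\log(en)\big)^{-\frac{p-1}{d}}\Big\},\qquad
\Psi^\star_p(n,d)=\min\Big\{1,\ \sqrt{\tfrac dn}+n^{-\frac{p-1}{d-p}}\Big\}.
\]
The last term of $\Psi_p$ is read as zero if $p=\infty$, and that of $\Psi_p^\star$ as zero if $p\ge d$. Below, $c>0$ is an absolute constant and $C_p$ depends only on $p$.

\begin{theorem}\label{thm:fixed}
Let $n,d\ge1$ and $p\in[2,\infty]$.
\begin{enumerate}
\item[(a)] For every regularizer $R$, some problem in $\cP_{p,d}$ has $\E\,\Gamma(R)\ge c\,\Psi_p(n,d)$.
\item[(b)] There is a deterministic regularizer $R$ such that on every problem in $\cP_{p,d}$, $F_S+R$ has a minimizer, and any choice $\hw$ of minimizer satisfies $\E\Delta(\hw)\le C_p\Psi_p(n,d)$.
\end{enumerate}
\end{theorem}

We sketch the proof for $p=2$; the details are in Appendix~\ref{app:rerm}. A regularizer that is accurate to $\eps$ on noiseless problems must keep about $\eps^{-d}$ locations available. Let a sample, with probability about $1/n$, add a well or a peak of radius $\eps$ and slope $n$ at a random location. The population loss does not change. The gradient variance at a fixed point is about $n\eps^d$, which is allowed when $\eps\approx n^{-1/d}$. Yet with constant probability $F_S$ contains a well of slope one.

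This does not finish the proof, because $R$ may penalize the location of the well. We show that accuracy on noiseless problems limits this extra penalty to about $\eps\log(1/\eps)$. A well that is deeper and rarer by a factor $\log(1/\eps)$ then captures RERM. This is the source of the logarithm in $\Psi_p$.

The logarithm is real. The regularizer in part (b) restricts $w$ to an $\eps$-net and charges $\eps$ for each term in the shortest representation of its first coordinate as a signed sum of powers of two. Most net points pay about $\eps\log(1/\eps)$, which keeps RERM out of shallow wells. Convexity keeps the bias at $O(\eps)$: one more term lets any point move at least halfway to the optimum, which halves its excess risk.

\subsection{Tuning the Regularization Parameter}

Following \citet[Corollary~1]{kss}, we next let a parameter $\lambda\ge0$ multiplying $R$ depend on the sample. We even let it depend on the distribution.

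\begin{theorem}\label{thm:tuned}
Let $n,d\ge1$ and $p\in[2,\infty]$.
\begin{enumerate}
\item[(a)] For every regularizer $R$, some problem in $\cP_{p,d}$ has $\E\inf_{\lambda\ge0}\Gamma(\lambda R)\ge c\,\Psi^\star_p(n,d)$.
\item[(b)] There is a random regularizer $R$, finite only on a finite set, with the following property. For every problem in $\cP_{p,d}$ there is a choice $\lambda=\lambda(S,R)$ for which any minimizer $\hw$ of $F_S+\lambda R$ satisfies $\E\Delta(\hw)\le C_p\Psi^\star_p(n,d)$.
\end{enumerate}
\end{theorem}

For part (a) the well must have constant depth, so that it beats the optimum for all $\lambda$ at once. The steeper slope costs $p$ dimensions. For part (b), the regularization path admits random candidate points one at a time, and we stop at the first good one. By convexity, few of the earlier candidates are nearly optimal. The two upper bounds show that the lower bounds are sharp. They are not efficient algorithms, and the tuning in part (b) uses knowledge of $F$.

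Both theorems give the following thresholds.

\begin{corollary}
If $d\ge\log n$, every regularizer has $\E\inf_\lambda\Gamma(\lambda R)=\Omega(1)$ on some problem in $\cP_{2,d}$. If $d=o(\log n)$, some regularizer has excess risk $o(1)$ uniformly over $\cP_{2,d}$. For $\cP_{\infty,d}$ the same holds with $n$ in place of $\log n$.
\end{corollary}

\paragraph{Implicit Regularization.} Apply \eqref{eq:gamma} to the output of SGD and use Theorem~\ref{thm:sgd}. For $d\ge\log n$ and large $n$, on the hard problem for $R$, this output has expected gap $\Omega(1)$ in $F_S+\lambda R$, however $\lambda$ is chosen.

The restriction to a net in Theorem~\ref{thm:fixed}(b) matters. Untuned regularizers that are finite on the whole ball, such as norms, fail much earlier.

\begin{proposition}\label{prop:finite}
Let $n\ge1$, $d\ge2$, and let $R$ be deterministic and finite on $\B$. Some problem in $\cP_{2,d}$ has $\E\,\Gamma(R)\ge1/8$. In contrast, ERM over $\B$ has excess risk at most $2/\sqrt n$ on $\cP_{2,1}$.
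\end{proposition}

\section{Gradient Descent vs SGD in the Plane}\label{sec:gd}

A \emph{gradient-span method} starts at $w_1=0$, chooses $w_{t+1}$ in the span of $\nabla F_S(w_1),\dots,\nabla F_S(w_t)$, and outputs a point $\hw$ in the span of its iterates. The coefficients and the stopping time may depend on the sample and on the distribution. This includes GD with any step sizes, line search, momentum and averaging.

\begin{theorem}\label{thm:gd}
For every $n\ge1$ and $p\in[2,\infty)$ there is a problem in $\cP_{p,2}$, with infinitely differentiable losses, on which every gradient-span method has $\E\Delta(\hw)\ge1/1500$.
\end{theorem}

In the proof, one sample changes the loss in a thin strip so that $\nabla F_S$ is tangent to a line through the origin. The method never leaves this line. The direction of the line is random, so a fixed point away from the origin rarely lies in the strip.

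In these low dimensions $F_S$ does contain enough information to learn. What fails is the way RERM and GD use it.

\begin{proposition}\label{prop:noisy}
Let $d\le n$, $\eps=(d/n)^{1/3}$ and $T=\lceil\eps^{-2}\rceil$. Run the projected method of Theorem~\ref{thm:sgd} with $g_t=\nabla F_S(w_t)+\zeta_t$, where the $\zeta_t\sim\mathcal N(0,I/d)$ are independent. On every problem in $\cP_{2,d}$, the average iterate has expected excess risk at most $7\eps$.
\end{proposition}

Thus for $d=\lceil\log n\rceil$ no regularizer explains noisy full-batch GD either. Both proofs are in Appendix~\ref{app:gd}.

\appendix

\section{Preliminaries}

\subsection{Additional notation}

We write $x[1]$ for the first coordinate of $x$ and $B(a,r)$ for an open ball. Put $G=F_S-F$, so that $\E\|\nabla G(w)\|^2\le1/n$ for each $w$. Put $m=n\log(en)\le n^2$. The notation $\lesssim$ hides factors that depend only on $p$.

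Fix a smooth $\psi:\R^d\to[0,1]$ that equals $1$ on $\B$, vanishes outside $B(0,2)$, and has $\|\nabla\psi\|\le2$. Let $\psi_{b,r}(w)=\psi((w-b)/r)$.

\subsection{Basic probability results}

We use two standard inequalities \citep[Chapters 2 and 15]{blm}. By Rosenthal's inequality, i.i.d.\ variables $Y_i$ satisfy, for $2\le p<\infty$,
\begin{equation}\label{eq:ros}
\E\Big|\sum_{i\le n}(Y_i-\E Y_i)\Big|^p\lesssim n\E|Y_1|^p+(n\E Y_1^2)^{p/2}.
\end{equation}
Next, suppose each of $A_1,\dots,A_k$ is an average of $n$ independent centered variables of variance at most $1$ and absolute value at most $u$. Bernstein's inequality gives, with an absolute constant,
\begin{equation}\label{eq:bern}
\E\max_i|A_i|\lesssim\sqrt{\log(2k)/n}+u\log(2k)/n .
\end{equation}

The following lemma lets one sample insert a perturbation into $F_S$.

\begin{lemma}\label{lem:plant}
Let $p<\infty$ and $q\in(0,1]$. Let $F$ be convex and $1$-Lipschitz with a minimizer in $\B$. Let $g_b$ be uniformly bounded smooth functions indexed by a random $b$, with
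\[
q\,n^{p-1}\sup_w\E_b\|\nabla g_b(w)\|^p\le1 .
\]
There is a problem in $\cP_{p,d}$ with population loss $F$, and an event of probability at least $q/6$, such that conditionally on this event $F_S$ is distributed as $F+g_b$.
\end{lemma}

\begin{proof}
Let $z=(s,b)$, where $s$ is independent of $b$, equals each of $\pm1$ with probability $q/(2n)$, and is $0$ otherwise. Let $f(w;z)=F(w)+ns\,g_b(w)$. Its mean is $F$, and the hypothesis is the moment bound in Assumption~II$_p$. The event is that one sample has $s=1$ and all others have $s=0$. Its probability is $\frac q2(1-q/n)^{n-1}\ge q/(2e)$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:rerm}}\label{app:rerm}

\subsection{Proof of Theorem~\ref{thm:tuned}(a)}

Given $r\in(0,1]$, let $\mu(b)=\inf_{B(b,r)}R$.

\begin{lemma}\label{lem:compare}
Let $F(w)=\rho\|w-a\|$ with $\rho>0$. Suppose that $F_S\ge0$ on $B(a,r)$, that $F_S\le-\rho$ on $B(b,r)$, and that $\mu(b)\le\mu(a)$. Then $\Gamma(\lambda R)\ge\rho r$ for all $\lambda\ge0$.
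\end{lemma}

\begin{proof}
Outside $B(a,r)$ we have $\Delta\ge\rho r$. Let $w\in B(a,r)$ have $R(w)<\infty$. For each $\eta>0$ there is $u\in B(b,r)$ with $R(u)\le R(w)+\eta$, and $F_S(u)\le F_S(w)-\rho$. So the gap of $w$ is at least $\rho$.
\end{proof}

\paragraph{The term $\sqrt{d/n}$.} Let $a_1,\dots,a_M$ be a maximal $\frac12$-separated subset of $\B$. By volume, $M\ge2^d$. Set $r=1/8$, $k=\min\{n,\lceil d/4\rceil\}$ and $\rho=\frac1{64}\sqrt{k/(8n)}$. For $I\le M$ consider the problem
\[
f(w;z)=\rho\|w-a_I\|+\frac1{16}\sum_{i\ne I}z[i]\,\psi_{a_i,r}(w),\qquad z\text{ uniform on }\{\pm1\}^M.
\]
The balls $B(a_i,2r)$ are disjoint, so this problem lies in $\cP_{\infty,d}\subseteq\cP_{p,d}$.

Let $\bar z[i]$ be the sample mean of $z[i]$. A sum of $\ell$ random signs has fourth moment at most $3\ell^2$. By the Paley--Zygmund inequality and symmetry, it is at most $-\sqrt\ell/2$ with probability at least $3/32>1/16$. Splitting the sample into $k$ blocks of size at least $n/(2k)$ gives
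\[
\Pr(\bar z[i]\le-64\rho)\ge16^{-k}\ge2^{-d-3}.
\]
For $i\ne I$, this event implies $F_S\le3\rho-4\rho$ on $B(a_i,r)$. On $B(a_I,r)$ we always have $F_S=F\ge0$.

Draw $I$ uniformly and condition on $R$. With probability at least $1/2$, at least $\lfloor M/2\rfloor\ge2^{d-1}$ indices $i\ne I$ have $\mu(a_i)\le\mu(a_I)$. The $\bar z[i]$ are independent, so one of these indices has $\bar z[i]\le-64\rho$ with probability at least $1-e^{-1/16}\ge1/17$. By Lemma~\ref{lem:compare}, some fixed $I$ satisfies
\begin{equation}\label{eq:lip}
\E\inf_{\lambda\ge0}\Gamma(\lambda R)\ge\rho r/34\ge c\min\{1,\sqrt{d/n}\}.
\end{equation}

\paragraph{The moment term.} If $d<2p$, this term is at most $n^{-1/2}$ and \eqref{eq:lip} suffices. Let $d\ge2p$ and $r=2^{-7}n^{-(p-1)/(d-p)}$. For $a\in\B$, apply Lemma~\ref{lem:plant} with $F(w)=\|w-a\|$, $q=1$ and $g_b=-4\psi_{b,r}$, where $b$ is uniform in $\B$. Its hypothesis holds because
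\[
n^{p-1}(8/r)^p(2r)^d=16^p\,2^{-6(d-p)}\le1 .
\]
Now draw $a$ uniformly from $\B$ as well. We have $\|a-b\|\ge3r$ with probability at least $1/2$. By symmetry in $a$ and $b$, with probability at least $1/4$ we have in addition $\mu(b)\le\mu(a)$. In that case $F+g_b$ meets the conditions of Lemma~\ref{lem:compare} with $\rho=1$. So some fixed $a$ has $\E\inf_\lambda\Gamma(\lambda R)\ge r/24$. The larger of this bound and \eqref{eq:lip} proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}(a)}

By \eqref{eq:lip}, only the moment term remains. It is at most $n^{-1/2}$ when $d<p$, so assume $d\ge p$. Set
\[
\beta=\frac{p-1}{d}\le1,\qquad J=\lceil\beta\log_2m\rceil+17,\qquad\eps=2^{-J}\in[2^{-18}m^{-\beta},\,2^{-17}m^{-\beta}].
\]
Note that $J\le18\log(en)$. Suppose, for a contradiction, that $\E\,\Gamma(R)\le\eps$ on all of $\cP_{p,d}$. Let $\rho$ be the power of two in $(64J\eps,128J\eps]$ and let $r=5\eps$. Since $J\ge17$, we have $\rho\le1$ and $r\le1/8$.

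\paragraph{Noiseless problems limit the penalty.} Define $V_b(s)=\inf_w\{s\|w-b\|+R(w)\}$. For $b\in\B$ and $s\in(0,1]$, consider the noiseless problem $f(w;z)=s\|w-b\|$. Our assumption forces $V_b(s)$ to be finite almost surely, and then $\Gamma(R)=V_b(2s)-V_b(s)$. Summing over the at most $J$ values $s=\rho,2\rho,\dots,1$ gives
\[
\E[V_b(2)-V_b(1)]\le\eps,\qquad\E[V_b(2)-V_b(\rho)]\le J\eps .
\]
Let $b$ be uniform on $\{1/2\le\|b\|\le1\}$ and independent of $R$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:cheap}
V_b(2)-V_b(1)\le4\eps\quad\text{and}\quad V_b(2)-V_b(\rho)\le4J\eps .
\end{equation}
On this event choose $u$ with $2\|u-b\|+R(u)\le V_b(2)+\eps$. The left side is at least $\|u-b\|+V_b(1)$. Also $V_b(\rho)\le V_0(\rho)+\rho$. Therefore
\[
\|u-b\|\le r,\qquad R(u)\le V_0(\rho)+\rho+5J\eps .
\]

\paragraph{A rare well captures RERM.} Apply Lemma~\ref{lem:plant} with $F(w)=\rho\|w\|$, $q=1/J$ and $g_b=-4\rho\,\psi_{b,r}$. We have $\|\nabla g_b\|\le8\rho/r\le2^8J$, and at a fixed point the gradient is nonzero with probability at most $2(10\eps)^d$. Hence
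\[
q\,n^{p-1}\E\|\nabla g_b(w)\|^p\le2^{8p+1}(nJ)^{p-1}(10\eps)^d\le\big(2^{12}\eps\,(nJ)^\beta\big)^d\le(18/32)^d\le1,
\]
as required. With probability at least $1/(12J)$, both $F_S=F+g_b$ and \eqref{eq:cheap} hold. Then
\[
F_S(u)+R(u)\le2\rho-4\rho+V_0(\rho)+\rho+5J\eps\le V_0(\rho)-\rho/4 .
\]
If $\|w\|\le1/4$, then $g_b(w)=0$ and $F_S(w)+R(w)\ge V_0(\rho)$, so $w$ has gap at least $\rho/4$. If $\|w\|>1/4$, then $\Delta(w)\ge\rho/4$. Thus $\E\,\Gamma(R)\ge\rho/(48J)>\eps$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

By Baire's theorem, there are an integer $M$ and an open ball $U\subseteq B(0,1/8)$ in which $\{R\le M\}$ is dense. Let $F(w)=\|w-e_1\|$ and $V=\inf(F+R)$. If $V=-\infty$, the noiseless problem has $\Gamma(R)=\infty$. So assume $V$ is finite.

Fix a smooth function $\theta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Let $\chi(w)=\theta(\log(8\|w\|)/k)$ and $\chi(0)=1$. Then $\chi$ is smooth, equals $1$ near the origin, and vanishes outside $B(0,1/8)$. Since $d\ge2$, polar coordinates give $\int\|\nabla\chi\|^2=O_d(1/k)$ as $k\to\infty$.

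Let $g_b(w)=-(M+3-V)\chi(w-b)$ with $b$ uniform in $U$. Then
\[
\E_b\|\nabla g_b(w)\|^2\le\frac{(M+3-V)^2}{\mathrm{vol}(U)}\int\|\nabla\chi\|^2,
\]
so for large $k$ Lemma~\ref{lem:plant} applies with $p=2$ and $q=1$. When $F_S=F+g_b$, a point $u$ close to $b$ with $R(u)\le M$ has $F_S(u)+R(u)\le V-1$. Points with $\|w\|\ge1/4$ therefore have gap at least $1$, and all other points have $\Delta\ge3/4$. Hence $\E\,\Gamma(R)\ge\frac16\cdot\frac34$.

For $d=1$, any minimizer $\hw$ of $F_S$ on $[-1,1]$ has $\Delta(\hw)\le G(w^*)-G(\hw)\le\int_{-1}^1|G'|$. The last quantity has mean at most $2/\sqrt n$. \qed

\subsection{Supporting results for the upper bounds}

\paragraph{A tree of nets.} Let $\B'$ be the unit ball of $\R^{d-1}$ and $Q=[-1,1]\times\B'\supseteq\B$. Let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of $\B'$, and put
\[
T_j=\big(2^{-j}\Z\cap[-1,1]\big)\times\mathcal N_j .
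\]
Then $T_j$ is $2^{-j}$-separated, $|\mathcal N_j|\le(3\cdot2^j)^{d-1}$ and $|T_j|\le(3\cdot2^j)^d$.

Fix a depth $J$, let $\delta=2^{-J}$, and regard $T_0,\dots,T_J$ as the levels of a tree. For $j\ge1$, the parent of $v\in T_j$ is obtained by rounding $v[1]$ down to $2^{1-j}\Z$ and the other coordinates to a nearest point of $\mathcal N_{j-1}$. The parent of $v\in T_0$ is the origin. Each $v\in T_j$ is within $3\cdot2^{-j}$ of its parent. The points of $T_J$ are the \emph{leaves}. Every point of $Q$ is within $2\delta$ of a leaf. We write $x^{(j)}$ for the level-$j$ ancestor of a leaf $x$.

Let $v\in T_j$ have parent $v'$. Integrating the gradient along the edge and using Minkowski's inequality, we can write $G(v)-G(v')=3\cdot2^{-j}\frac1n\sum_iX_i$, where the $X_i$ are i.i.d., centered, and have $L^p$ norm at most $1$. Let $Y_i=X_i\mathbf 1\{|X_i|>n^{1/p}\}$ and define
\[
H_v=3\cdot2^{-j}\frac1n\sum_i(Y_i-\E Y_i),\qquad A_v=G(v)-G(v')-H_v .
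\]
For $p=\infty$ we have $H_v=0$. Put $\Lambda=\sum_{j\le J}\max_{v\in T_j}|A_v|$ and $h(x)=\sum_{j\le J}|H_{x^{(j)}}|$. Every leaf satisfies
\begin{equation}\label{eq:chain}
|G(x)-G(0)|\le\Lambda+h(x).
\end{equation}
For $p<\infty$ we have $\E Y_1^2\le n^{2/p-1}$, so \eqref{eq:ros} gives
\begin{equation}\label{eq:heavy}
\E|H_v|^p\lesssim2^{-jp}n^{1-p}\qquad(v\in T_j).
\end{equation}

\begin{lemma}\label{lem:light}
Let $\Psi$ be $\Psi_p(n,d)$ or $\Psi_p^\star(n,d)$. Suppose that $\Psi<e^{-3p}$ if $p<\infty$, and that $\Psi<1$ if $p=\infty$. Then $\E\Lambda\lesssim\Psi$ for every depth $J$.
\end{lemma}

\begin{proof}
Since $\log(2|T_j|)\le2d(j+1)$, summing \eqref{eq:bern} over the levels gives $\E\Lambda\lesssim\sqrt{d/n}+d\,n^{1/p-1}$. If $p=\infty$, then $d<n$ and we are done. If $p<\infty$, we get $\E\Lambda\lesssim d/\sqrt n$, which suffices when $d\le8p$.

When $d>8p$ we have $\Psi\ge n^{-2p/d}\ge n^{-1/4}$. If $d>n^{1/4}$, this would give $\Psi\ge d^{-8p/d}\ge e^{-3p}$. So $d\le n^{1/4}$ and $d/\sqrt n\le n^{-1/4}\le\Psi$.
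\end{proof}

The regularizer that allows only $w=0$ has excess risk at most $1$. In both upper bounds we may therefore assume the hypothesis of Lemma~\ref{lem:light}.

\paragraph{The case $p=\infty$.} Take $\delta\le n^{-1/2}$, and let $R$ be $0$ on the leaves and $\infty$ elsewhere. By \eqref{eq:chain}, $\Delta(\hw)\le2\delta+2\Lambda$. This proves part (b) of both theorems for $p=\infty$. From now on $p<\infty$.

\subsection{Proof of Theorem~\ref{thm:fixed}(b)}

For $t\in\delta\Z$, let $N(t)$ be the least number of terms in a representation of $t$ as a sum of numbers $\pm2^i\delta$ with integers $i\ge0$. This is the signed binary weight \citep{reit}. It is symmetric and subadditive. The terms of a shortest representation have distinct sizes, since two terms of equal size merge or cancel. Our regularizer is a description-length penalty in the spirit of \citet{barron}:
\[
R(x)=\delta N(x[1])\ \text{ if $x$ is a leaf},\qquad R(x)=\infty\ \text{ otherwise}.
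\]

\begin{lemma}\label{lem:digits}
\begin{enumerate}
\item[(i)] For $s\le t$ in $\delta\Z$ there is $u\in[s,t]\cap\delta\Z$ with $N(s-t)\le N(s)+N(t)-2N(u)+4$.
\item[(ii)] For $0\le j\le J$, the set $U_j=\{t\in\delta\Z\cap[-2,2]:N(t)\le j/16\}$ is covered by at most $3\cdot2^{j/2}$ intervals of length $4\cdot2^{-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $0\in[s,t]$, take $u=0$. Otherwise choose $u$ so that $u/\delta$ is divisible by the highest possible power $2^i$, and let $a=2^i\delta$. The numbers $(u\pm a)/\delta$ are divisible by $2^{i+1}$, so $u\pm a\notin[s,t]$. Thus $|s-u|<a$ and $|t-u|<a$.

Split a shortest representation of $s$ as $s'+s''$, where $s'$ collects the terms of size at least $a$. Then $|s''|<a$, and so $s'-u=(s-u)-s''\in\{0,\pm a\}$. It follows that
\[
N(u)+N(s-u)\le N(s')+N(s'')+2\le N(s)+2 .
\]
The same holds for $t$. Add the two inequalities and use subadditivity.

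(ii) In a shortest representation of $t\in U_j$, the terms of size at most $2^{-j}$ sum to less than $2\cdot2^{-j}$ in absolute value. The terms of size at least $2$ sum to an even integer in $(-4,4)$, which leaves three choices. There are $j$ remaining sizes, and the number of choices for those terms is at most
\[
\sum_{i\le j/16}\binom ji2^i\le16^{j/16}\sum_{i=0}^j\binom ji8^{-i}=\big(2^{1/4}\cdot\tfrac98\big)^j\le2^{j/2}.\qedhere
\]
\end{proof}

Let $y$ be a leaf that minimizes $F+R$. It does not depend on the sample. For a leaf $x$ define
\[
\Phi(x)=F(x)+R(x)-F(y)-R(y)\ge0,\qquad\nu(x)=N(x[1]-y[1]).
\]

\begin{lemma}\label{lem:bias}
Every leaf satisfies $\Delta(x)+\delta\nu(x)\le5\Phi(x)+30\delta$.
\end{lemma}

\begin{proof}
A point of $Q$ with first coordinate in $\delta\Z$ is within $\delta$ of a leaf with the same first coordinate. Call that leaf its rounding.

Let $y^*$ be a leaf with $\Delta(y^*)\le2\delta$. If $x[1]=y^*[1]$, put $x'=y^*$. Otherwise move from $x$ towards $y^*$ until the first coordinate has changed by the largest number $2^i\delta\le|x[1]-y^*[1]|$. This covers at least half of the segment. Let $x'$ be the rounding of the point reached. In both cases $R(x')\le R(x)+\delta$, and by convexity $\Delta(x')\le\Delta(x)/2+3\delta$. So $0\le\Phi(x')\le\Phi(x)-\Delta(x)/2+4\delta$. This gives
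\begin{equation}\label{eq:half}
\Delta(x)\le2\Phi(x)+8\delta,\qquad\text{and in particular}\quad\Delta(y)\le8\delta .
\end{equation}

Next apply Lemma~\ref{lem:digits}(i) to $x[1]$ and $y[1]$. Let $x''$ be the rounding of a point of the segment $[x,y]$ with first coordinate $u$. By convexity $\Delta(x'')\le\Delta(x)+\Delta(y)+\delta$. From $\Phi(x'')\ge0$ we get
\[
R(y)-R(x'')\le\Delta(x)+\delta,\qquad R(x)-R(x'')\le\Phi(x)+\Delta(y)+\delta\le\Phi(x)+9\delta .
\]
Hence $\delta\nu(x)\le\Phi(x)+\Delta(x)+14\delta$. Add $\Delta(x)$ to both sides and use \eqref{eq:half}.
\end{proof}

A minimizer $\hw$ of $F_S+R$ has $\Phi(\hw)\le G(y)-G(\hw)$. By Lemma~\ref{lem:bias},
\begin{equation}\label{eq:basic}
\Delta(\hw)\le30\delta+\max_{x\in T_J}\big\{5|G(x)-G(y)|-\delta\nu(x)\big\}.
\end{equation}
The case $d=1$ is in Proposition~\ref{prop:finite}. Two cases remain.

\paragraph{Case 1: $d\ge3$.} Replace $p$ by $\min\{p,1+d/2\}$. This enlarges the class and at most doubles $\Psi_p$. For a given $p$, only finitely many new values arise. So assume $\beta=(p-1)/d\le1/2$, which gives $d-p\ge1/2$.

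As we may assume $\Psi_p<1/9$, we have $n^\beta\ge m^{\beta/2}>3$. So there is a largest integer $J\ge0$ with $3\cdot2^J\le(n(J+1))^\beta$, and we take it as the depth. Maximality gives $6\cdot2^J>(n(J+2))^\beta$. In particular $J+3>\beta\log n$, whence $J+2\ge\frac\beta2\log(en)$ and
\[
\delta\le6(2/\beta)^\beta m^{-\beta}\le12\,m^{-\beta}.
\]
The choice of $J$ and \eqref{eq:heavy} also give, for $v\in T_j$,
\begin{equation}\label{eq:level}
(3\cdot2^j)^d\,\E|H_v|^p\lesssim\delta^p(J+1)^{p-1}2^{-(J-j)(d-p)}\le\delta^p(J+1)^{p-1}2^{-(J-j)/2}.
\end{equation}
Let $W=\max_x\{5h(x)-\delta\nu(x)\}$. Since $\nu(y)=0$, we have $5h(y)\le W$. By \eqref{eq:chain} and \eqref{eq:basic}, $\Delta(\hw)\le30\delta+10\Lambda+2W$. It remains to show that $\E W\lesssim\delta$.

Call $v\in T_j$ \emph{sparse} if it is the ancestor of a leaf with $\nu(x)\le j/16$. By Lemma~\ref{lem:digits}(ii), sparse nodes have at most $15\cdot2^{j/2}$ different first coordinates. So there are at most $5\cdot2^{-j/2}(3\cdot2^j)^d$ of them. If $x^{(j)}$ is not sparse, then $\nu(x)\ge(j+1)/16$. Distribute the penalty $\delta\nu(x)$ over the levels with weights $\frac12(J-j+1)^{-2}$, whose sum is less than $1$. With $\theta_j=\delta(j+1)/(32(J-j+1)^2)$ we obtain
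\[
W\le5\sum_{j\le J}\ \max_{v\in T_j\text{ sparse}}|H_v|+\sum_{j\le J}\sum_{v\in T_j}\big(5|H_v|-\theta_j\big)_+ .
\]
In the first sum, bound each maximum by the $\ell_p$ norm. By \eqref{eq:level}, the expectation of this sum is $\lesssim\delta(J+1)^22^{-J/(2p)}\lesssim\delta$.

In the second sum, use $(a-\theta)_+\le a^p/\theta^{p-1}$ and $(J+1)/(j+1)\le J-j+1$. By \eqref{eq:level}, its expectation is
\[
\lesssim\delta\sum_{j\le J}2^{-(J-j)/2}(J-j+1)^{3(p-1)}\lesssim\delta .
\]

\paragraph{Case 2: $d=2$.} It suffices to prove the rate $n^{-1/2}$ for $p=2$. Choose $J$ with $\frac12n^{-1/2}<\delta\le n^{-1/2}$. Let $\bar G$ be the average of $G$ over $Q=[-1,1]^2$. Bound $|G(x)-G(u)|$ by the integral of $\|\nabla G\|$ over $[x,u]$, and average over $u\in Q$ in polar coordinates around $x$. Since $\mathrm{diam}(Q)^2/2=\mathrm{area}(Q)$, this gives the classical potential estimate
\[
|G(x)-\bar G|\le I(x):=\int_Q\frac{\|\nabla G(w)\|}{\|w-x\|}\,dw .
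\]
As before, $\nu(y)=0$ and \eqref{eq:basic} give $\Delta(\hw)\le30\delta+2\max_x\{5I(x)-\delta\nu(x)\}$.

For $E\subseteq Q$ write $\mathcal E(E)=\int_E\|\nabla G\|^2$. If $E$ is deterministic, then $\E\,\mathcal E(E)\le\mathrm{area}(E)/n$. Split $Q$ into the disc $\|w-x\|\le2\delta$ and the annuli
\[
E_j(x)=\{w\in Q:2^{1-j}<\|w-x\|\le2^{2-j}\},\qquad0\le j\le J.
\]
By Cauchy--Schwarz, the $j$-th annulus contributes at most $C\,\mathcal E(E_j(x))^{1/2}$ to $5I(x)$, where $C$ is absolute. We bound three parts.
\begin{itemize}
\item \emph{The disc.} By Minkowski's inequality, its contribution to $I(x)$ has $L^2$ norm at most $4\pi\delta/\sqrt n$. There are at most $9/\delta^2$ leaves, so the maximum over leaves has mean at most $12\pi/\sqrt n$.
\item \emph{Annuli with $j<16\nu(x)$.} They are disjoint and number at most $16\nu(x)$. Together they contribute at most $4C\sqrt{\nu(x)\mathcal E(Q)}\le\delta\nu(x)+4C^2\mathcal E(Q)/\delta$. The penalty cancels the first term. The second has mean $\lesssim1/(n\delta)\lesssim n^{-1/2}$.
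\item \emph{Annuli with $j\ge16\nu(x)$.} Here $E_j(x)$ lies in the deterministic set $Q_j$ of points of $Q$ whose first coordinate is within $2^{2-j}$ of $y[1]+U_j$. By Lemma~\ref{lem:digits}(ii), $\mathrm{area}(Q_j)\lesssim2^{-j/2}$. For every $x$ these annuli contribute at most $C\sum_j\mathcal E(Q_j)^{1/2}$, which has mean $\lesssim n^{-1/2}\sum_j2^{-j/4}$.
\end{itemize}
Hence $\E\Delta(\hw)\lesssim n^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:tuned}(b)}

If $d\le4$, replace $p$ by $2$ and put $\eps_0=n^{-1/2}$. If $d\ge5$, replace $p$ by $\min\{p,(d+2)/3\}$, so that $d-2p\ge1/3$, and put $\eps_0=2n^{-(p-1)/(d-p)}$. These replacements enlarge the class and at most double $\Psi_p^\star$. Choose $J$ with $\delta\le n^{-1/2}$. It suffices to achieve $\E\Delta(\hw)\lesssim\eps_0+\delta+\E\Lambda$.

\paragraph{The regularizer.} Draw $x_1,x_2,\dots$ independently and uniformly from $\B$, and let $\bar x_i$ be a leaf nearest to $x_i$. Set $R(x)=D^i$ if $i$ is the first index with $\bar x_i=x$, and $R(x)=\infty$ if there is none. Here $D=1+(3+3|T_J|)/\delta^2$.

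The oscillation of $F_S$ over the leaves is at most $3+2\sum_{x\in T_J}|G(x)-G(0)|$, which has mean at most $3+3|T_J|$. So with probability at least $1-\delta$ it is less than $\delta(D-1)$. On this event the following holds for every $\tau\ge1$. With $\lambda=\delta D^{-\tau}$, each minimizer of $F_S+\lambda R$ is a point $\bar x_i$ satisfying
\begin{equation}\label{eq:prefix}
i\le\tau,\qquad F_S(\bar x_i)\le F_S(\bar x_\tau)+\delta .
\end{equation}
Since $\Delta\le3$ on the leaves, the complementary event adds at most $3\delta$ to the expected excess risk.

\paragraph{The tuning.} Let $K_s=\{w\in\B:\Delta(w)\le s\}$ and $v_s=\mathrm{vol}(K_s)/\mathrm{vol}(\B)$. For $t\ge1$, convexity gives $K_{ts}\subseteq w^*+t(K_s-w^*)$, so $v_{ts}\le t^dv_s$. Also $v_2=1$, so $v_s>0$ for all $s>0$.

Fix $\eps\in\{\delta,2\delta,4\delta,\dots,1\}$ and let $\tau$ be the first index with $x_\tau\in K_\eps$. For $t\in\{1,2,4,\dots,2/\eps\}$, consider the indices $i\le\tau$ with $x_i\in K_{t\eps}$. Let $M_t\ge1$ be their number and let $Z_t$ be the largest $h(\bar x_i)$ among them. By Wald's identity,
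\begin{equation}\label{eq:wald}
\E M_t=v_{t\eps}/v_\eps\le t^d .
\end{equation}
Call $\eps$ \emph{good} if $Z_t\le t\eps/8$ for all these $t$.

Suppose that $\eps$ is good and $i$ satisfies \eqref{eq:prefix}. If $\Delta(x_i)>\eps$, choose $t$ with $t\eps/2<\Delta(x_i)\le t\eps$. By \eqref{eq:chain} and \eqref{eq:prefix},
\[
\Delta(x_i)\le\eps+5\delta+2\Lambda+2Z_t\le\eps+5\delta+2\Lambda+\Delta(x_i)/2 .
\]
So in every case $\Delta(\bar x_i)\le2\eps+12\delta+4\Lambda$.

We use the $\lambda$ that corresponds to the smallest good value $\eps^*$. If no value is good, we set $\eps^*=2$ and take any $\lambda$; the last bound is then trivial. Since $\eps^*=\delta+\sum_{\eps<\eps^*}\eps$, we have $\E\eps^*\le\delta+\sum_\eps\eps\Pr(\eps\text{ is not good})$. The theorem therefore follows from
\begin{equation}\label{eq:bad}
\Pr(\eps\text{ is not good})\lesssim(\eps_0/\eps)^2\qquad\text{for }\eps\ge\eps_0 .
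\end{equation}

\paragraph{Proof of \eqref{eq:bad}.} Condition on the sequence $(x_i)$, which is independent of $S$. Let $k_j\le M_t$ be the number of level-$j$ ancestors of the leaves in the definition of $Z_t$. By \eqref{eq:heavy},
\begin{equation}\label{eq:Z}
(\E_SZ_t^p)^{1/p}\lesssim n^{1/p-1}\sum_j2^{-j}k_j^{1/p}.
\end{equation}
We also use the following bound, obtained by summing two geometric series:
\begin{equation}\label{eq:geo}
\sum_{j\in\Z}2^{-j}\min\{1,(\theta2^j)^a\}\le6\theta\qquad(\theta>0,\ a\ge3/2).
\end{equation}

Let $d\ge5$. Use $k_j\le\min\{M_t,(3\cdot2^j)^d\}$ in \eqref{eq:Z}, and apply \eqref{eq:geo} with $\theta=3M_t^{-1/d}$ and $a=d/p$. By Jensen's inequality and \eqref{eq:wald}, $\E Z_t^p\lesssim n^{1-p}\,\E M_t^{1-p/d}\le n^{1-p}t^{d-p}$. Markov's inequality gives
\[
\Pr(\eps\text{ is not good})\lesssim n^{1-p}\eps^{-p}\sum_tt^{d-2p}\lesssim n^{1-p}(2/\eps)^{d-p}=(\eps_0/\eps)^{d-p}.
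\]
As $d-p\ge2$, this implies \eqref{eq:bad}.

Let $d\le4$, so that $p=2$. The ancestors counted by $k_j$ are $2^{-j}$-separated and lie within $5\cdot2^{-j}$ of $K_{t\eps}$. By Steiner's formula and monotonicity of intrinsic volumes, a convex $K\subseteq\B$ has $\mathrm{vol}(K+s\B)\le\mathrm{vol}(K)+O(s)$ for $s\le6$. A packing argument then gives $k_j\lesssim v_{t\eps}2^{4j}+2^{3j}$. Apply \eqref{eq:geo} with $(\theta,a)=((v_{t\eps}/M_t)^{1/4},2)$ and with $(\theta,a)=(M_t^{-1/3},3/2)$. This yields
\[
n\,\E Z_t^2\lesssim\E\big[(v_{t\eps}M_t)^{1/2}+M_t^{1/3}\big]\le v_{t\eps}/\sqrt{v_\eps}+t^{4/3}.
\]
Finally, $v_{t\eps}\le\min\{1,t^4v_\eps\}$ and $t$ runs over powers of two, so
\[
\Pr(\eps\text{ is not good})\lesssim\frac1{n\eps^2}\sum_t\Big(\min\Big\{t^2\sqrt{v_\eps},\frac1{t^2\sqrt{v_\eps}}\Big\}+t^{-2/3}\Big)\lesssim\frac1{n\eps^2}.
\]
This is \eqref{eq:bad}. \qed

\section{Missing proofs from Section~\ref{sec:gd}}\label{app:gd}

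\subsection{Proof of Theorem~\ref{thm:gd}}

\paragraph{The population loss.} Let $\phi(s)=\sqrt{1+s^2}-1$ and
\[
F(w)=\tfrac13\big(\phi(w[1]-\tfrac12)+\phi(w[2]-w[1])\big).
\]
This function is convex and $1$-Lipschitz, and its gradient is $1$-Lipschitz. Its minimum $0$ is attained at $(\frac12,\frac12)\in\B$, and $\nabla F(0)$ is parallel to $e_1$. On the cone $|w[2]|\le|w[1]|/2$, either $w[1]\le\frac13$ or $|w[2]-w[1]|\ge\frac16$. So on this cone $\Delta\ge\frac13\phi(\frac16)\ge1/250$.

\paragraph{The perturbation.} Let $\alpha=1/(3n)$ and let $\theta$ be uniform on $[0,\alpha]$. Put $u=(\cos\theta,\sin\theta)$ and $v=(-\sin\theta,\cos\theta)$. The line $\R u$ lies in the cone. The function $\gamma(s)=\langle\nabla F(su),v\rangle$ satisfies $|\gamma'|\le1$ and $|\gamma(s)|\le\min\{1,\alpha+|s|\}$.

Fix a smooth $\chi$ supported in $[-1,1]$, with $\chi'(0)=1$ and $|\chi|,|\chi'|\le1$. For $\kappa\in(0,\alpha]$ define
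\[
g_\theta(w)=-\kappa\,\chi(\langle w,v\rangle/\kappa)\,\gamma(\langle w,u\rangle).
\]
Its gradient satisfies
\[
\|\nabla g_\theta(w)\|\le\big(|\gamma(\langle w,u\rangle)|+\kappa\big)\,\mathbf 1\{|\langle w,v\rangle|\le\kappa\}.
\]
If $\|w\|\le\alpha$, this is at most $3\alpha=1/n$. If $\|w\|>\alpha$ and $w$ has polar angle $\varphi$, it is at most $2$ and vanishes unless $|\sin(\varphi-\theta)|\le\kappa/\alpha$. That event has probability at most $\pi\kappa/\alpha^2$. Choose $\kappa$ with $2^p\pi\kappa/\alpha^2\le n^{1-p}$. Then Lemma~\ref{lem:plant} applies with $q=1$.

\paragraph{The invariant line.} With probability at least $1/6$ we have $F_S=F+g_\theta$ for some $\theta\in[0,\alpha]$. In that case $\langle\nabla F_S(su),v\rangle=\gamma(s)-\chi'(0)\gamma(s)=0$ for every $s$. By induction, all iterates lie on $\R u$, and so does the output. Hence $\E\Delta(\hw)\ge\frac16\cdot\frac1{250}$. \qed

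\subsection{Proof of Proposition~\ref{prop:noisy}}

We compare the method with its population version, an idea from adaptive data analysis \citep{rz,fs}. Let $P$ be the law of $(S,g_1,\dots,g_T)$. Let $P_0$ be the law when $g_t=\nabla F(w_t)+\zeta_t$ is used instead. The average iterate $\hw$ is the same function of $(g_t)$ under both laws. Theorem~\ref{thm:sgd} gives $\E_{P_0}\Delta(\hw)\le3\eps/2$.

Under $P_0$ the iterates are independent of $S$. The chain rule for relative entropy therefore gives
\[
\mathrm{KL}(P_0\|P)=\frac d2\sum_{t\le T}\E_{P_0}\|\nabla G(w_t)\|^2\le\frac{dT}{2n}\le\eps .
\]
Now use $dP\le2\,dP_0+2(\sqrt{dP}-\sqrt{dP_0})^2$ and $\int(\sqrt{dP}-\sqrt{dP_0})^2\le\mathrm{KL}(P_0\|P)$. Since $0\le\Delta\le2$ on $\B$, we get $\E_P\Delta(\hw)\le3\eps+4\eps$. \qed

\end{document}
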